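\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\svd}{\mathrm{svd}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tlc}{\texttt{TLC}}
\newcommand{\spe}{\texttt{SPE}}
\newcommand{\vpi}{\texttt{VPI}}

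\title{Approximately Low-Rank Reinforcement Learning:\\ Optimal Error Amplification via Two-Level Cross Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning with a generative model when the $S\times A$ value matrix of every deterministic policy is only approximately of rank $d$. Stojanovic, Jedra and Proutiere bound the resulting loss by $\wt O(d\kappa^2\alpha^2\zeta/(1-\gamma))$, where $\zeta$ is the approximation error, $\kappa$ the condition number, $\alpha$ the spikiness and $\gamma$ the discount factor. We determine how far this bound can be improved. If $\zeta$ is the entry-wise residual of the truncated SVD, as in their work, the optimal loss is $(2+o(1))\zeta/(1-\gamma)$. If $\zeta$ is the entry-wise distance to the nearest matrix of rank $d$, the optimal loss with $Bn$ samples, $n=\max(S,A)$, is
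\[
\sqrt{\Big(1+\frac{d}{\log B}\Big)\Big(1+\frac{d}{\log n}\Big)}\;\frac{\zeta}{1-\gamma}
\]
up to a factor $O(\log d)$. This holds for small $\zeta$ and all budgets from nearly linear in $n$ up to order $SA/d$. When $n$ is polynomial in $d$, the amplification is $\Theta(d)$, the square of its value for known linear features. The lower bounds use bounded $\alpha$ and $\kappa$, and the losses in the upper bounds depend on neither. For large $n$, our estimator is provably more accurate than every method that reads only a few rows and columns.
\end{abstract}

\section{Introduction}

Solving a general Markov Decision Process (MDP) with $S$ states and $A$ actions takes at least of order $SA$ samples. If the (state, action) value functions are matrices of rank $d$, a number of samples proportional to $S+A$ can be enough \cite{shah,sam,sjp}. Exact low rank is an idealization, however. Suppose that the value matrices are only within $\zeta$ of rank $d$. A learner who sees few entries has to extrapolate, and extrapolation magnifies $\zeta$. The size of this magnification decides how accurate a low-rank model must be before it is useful.

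Write $H=1/(1-\gamma)$ for the effective horizon. Stojanovic, Jedra and Proutiere \cite[Appendix E]{sjp} state that their algorithm \texttt{LoRa-PI} incurs an additional loss $\wt O(d\kappa^2\alpha^2H\zeta)$ in this situation. Here $\kappa$ and $\alpha$ bound the condition number and the spikiness of the value matrices. They give no lower bound. When $d$ linear features are \emph{known}, the optimal loss is $\sqrt d\,H\zeta$ up to logarithms \cite{du,lsw,capi}. To our knowledge, the optimal loss for low-rank matrices, whose features are unknown on both sides, has not been determined.

We determine it here. The answer depends strongly on how $\zeta$ is measured. One measure is the residual $\zeta_\svd$ of the truncated SVD, used in \cite{sjp}. The other is the best uniform approximation error $\zeta_\infty$, the analogue of the measure used with linear features.

\medskip\noindent{\bf Contributions.} Let $n=\max(S,A)$, let the sampling budget be $Bn$, and set $\lambda(t)=\sqrt{1+d/\log t}$.

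\smallskip
{\it 1. A lower bound with two dimension factors.} Every learner with at most $SA/(50d)$ samples loses $\Omega(\lambda(B)\lambda(n)H\zeta_\infty)$, and $\Omega(dH\zeta_\infty)$ when $n$ is polynomial in $d$ (Theorem~\ref{thm:lower}). The hard MDPs are deterministic. The value matrices of all their deterministic policies have bounded spikiness and condition number.

\smallskip
{\it 2. A matching estimator.} Our Two-Level Cross estimator (\tlc) attains the factor $\lambda(B)\lambda(n)$ up to $O(\log d)$, and its factor is never more than $O(d)$ (Theorem~\ref{thm:tlc}). Besides a few rows and columns, it reads one large square block. Rows and columns alone cannot do as well. For $B=\mathrm{poly}(d)$ and $n\ge e^d$, they force a factor of order $d$, while \tlc\ attains $\sqrt d$ (Corollary~\ref{cor:matrix}).

\smallskip
{\it 3. The exact constant for the SVD residual.} Under the definition of \cite{sjp}, the factor $d\kappa^2\alpha^2$ can be replaced by $2$, and by no smaller constant (Theorems~\ref{thm:vpi} and~\ref{thm:lowersvd}). A single algorithm, \vpi, has both guarantees and needs to know neither approximation error.

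\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Features & Error measure & Loss due to $\zeta$ & Lower bound\\
\midrule
CAPI \cite{capi} & known & uniform & $\sqrt d\,H\zeta$ & \cite{du,lsw,capi}\\
\texttt{LoRa-PI} \cite{sjp} & unknown & $\zeta_\svd$ & $d\kappa^2\alpha^2H\zeta$ & none\\
\vpi\ (this paper) & unknown & $\zeta_\svd$ & $2H\zeta$ & Theorem~\ref{thm:lowersvd}\\
\vpi\ (this paper) & unknown & $\zeta_\infty$ & $\lambda(B)\lambda(n)H\zeta$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Loss caused by an approximation error $\zeta$. Logarithmic factors are omitted, except in the third row, which has none.}
\end{table}

\paragraph{Notation.} For a matrix $X$, we write $\|X\|_\infty$ for its largest absolute entry, $\|X\|_\op$ and $\|X\|_\F$ for its operator and Frobenius norms, and $\sigma_i(X)$ for its $i$-th singular value. Its pseudo-inverse is $X^\dagger$, and its SVD truncated at rank $d$ is $X_d$. Submatrices $X_{\cI,\cJ}$ may have repeated indices. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The relations $\lesssim$ and $\asymp$ hide universal constants, and $\wt O$ also hides logarithms. Throughout, $C_0$ is a sufficiently large universal constant.

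\section{Related Work}

{\bf Low-rank value matrices.} Shah et al.\ \cite{shah} and Sam et al.\ \cite{sam} complete value matrices from a few anchor rows and columns. Sam et al.\ also treat approximate low rank, with a loss quadratic in the horizon. The closest work is \cite{sjp}, where the anchors are drawn from estimated leverage scores. We adopt its setting. Its approximate-rank bound is stated with one power of $H$, although the policy iteration lemma in its Appendix D has $H^2$. We compare with the stronger, stated bound.

\smallskip\noindent
{\bf Misspecified linear features.} Du et al.\ \cite{du} used nearly orthogonal features to hide a good action behind a small approximation error. Lattimore et al.\ \cite{lsw} identified $\sqrt d$ as the resulting amplification. Weisz et al.\ \cite{capi} obtained the optimal dependence on $H$ by changing an action only when the improvement is certain. We use both ideas. The new point in our lower bound is that a state-side and an action-side near-orthogonality \emph{multiply}, while their ranks only \emph{add}.

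\smallskip\noindent
{\bf Entry-wise matrix approximation.} A skeleton of maximal volume has entry-wise error at most $(d+1)^2\zeta_\infty$ \cite{gt}, and additional rows and columns improve such bounds \cite{oz}. Ullrich \cite{ullrich} recently bounded these errors by Hilbert numbers, with a factor of the optimal order $d$ for pseudo-skeletons with $2d-1$ rows and columns. The order $d$ is therefore familiar for skeleton formulas. Our lower bound applies to all adaptive algorithms, and our upper bound shows when the order $d$ can be beaten. It is well known that a single large entry defeats sublinear algorithms on general matrices (see, e.g., \cite{pan}). In that example the entry occupies a singular direction of its own, which the assumptions below exclude. Our estimator of the truncated SVD is a simple relative of entry-wise spectral methods \cite{abbe,ccfm}.

\smallskip\noindent
{\bf Borrowed tools.} Lemma~\ref{lem:spanner} is essentially Barvinok's theorem on approximating convex bodies by polytopes \cite{barvinok}. We prove it with his tensor lifting and the exchange argument for volumetric spanners \cite{oz,bmv}. Formula \eqref{eq:Pi} has the algebraic form of Smolyak's sparse grid combination \cite{smolyak}. The sign vectors of Lemma~\ref{lem:frame} come from standard random and algebraic codes; see \cite{alon} for their connection with low-rank approximations of the identity.

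\section{Preliminaries}

\subsection{Markov Decision Processes}

The MDP has state space $\cS$, action space $\cA$, discount factor $\gamma\in[0,1)$ and random rewards in $[-1,1]$. Policies are deterministic and stationary. The value function of $\pi$ is $V^\pi$, and its \emph{value matrix} is
\[
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V^\pi(s').
\]
A sample is a reward and a next state, drawn at a pair $(s,a)$ that the learner chooses adaptively. The learner returns a policy $\hat\pi$, whose \emph{loss} is $\|V^\star-V^{\hat\pi}\|_\infty$. We count samples and place no limit on computation.

\subsection{Two measures of approximate low rank}

Fix $2\le d\le S\wedge A$. For $Q\in\RR^{S\times A}$ with $\sigma_d(Q)>0$, define
\[
\zeta_\infty(Q)=\min_{\operatorname{rank}L\le d}\|Q-L\|_\infty,\qquad
\zeta_\svd(Q)=\|Q-Q_d\|_\infty,\qquad
\bs(Q)=\frac{\sigma_d(Q)}{\sqrt{SA}}.
\]
Clearly $\zeta_\infty\le\zeta_\svd$.

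\begin{definition}[Regularity]\label{def:reg}
Given $\alpha,\kappa\ge1$, a matrix $Q$ is \emph{regular} if
\[
\frac{\sqrt{SA}\,\|Q\|_\infty}{\|Q\|_\F}\le\alpha,\qquad
\frac{\sigma_1(Q)}{\sigma_d(Q)}\le\kappa,\qquad
\zeta_\infty(Q)\le\frac{\bs(Q)}{20}.
\]
An MDP is regular if $Q^\pi$ is regular for every policy $\pi$.
\end{definition}

The first two conditions are the spikiness and condition number bounds of \cite{sjp}. The third follows from condition $(A_+)$ of that paper, read with a small constant. Section~\ref{sec:minimax} shows that it cannot be relaxed by more than a constant factor.

Set $\nu=2\alpha\kappa\sqrt d$. By the Eckart--Young theorem, a regular matrix satisfies $\|Q-Q_d\|_\F\le\sqrt{SA}\,\zeta_\infty(Q)\le\sigma_d(Q)/20$. Hence $\|Q\|_\F\le2\kappa\sqrt d\,\sigma_d(Q)$, and
\begin{equation}\label{eq:reg}
\sigma_{d+1}(Q)\le\sigma_d(Q)/20,\qquad \|Q\|_\infty\le\nu\,\bs(Q).
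\end{equation}
In particular, $Q_d$ is unique.

\begin{definition}[Minimax loss]
Fix $S,A,\gamma,d,\alpha,\kappa$ and $\zeta$. Consider the regular MDPs with $\zeta_\infty(Q^\pi)\le\zeta$ for all $\pi$. Let $\cE_\infty(T)$ be the infimum of all $\varepsilon$ such that some learner, using at most $T$ samples, has loss at most $\varepsilon$ with probability at least $3/4$ on each of them. Define $\cE_\svd(T)$ in the same way, with the constraint $\zeta_\svd(Q^\pi)\le\zeta$.
\end{definition}

\subsection{Amplification factors}

For $t\ge d$, let
\[
\lambda(t)=\sqrt{1+\frac d{\log t}},\qquad
\lambda_-(t)=\lambda(t)\vee\frac{\sqrt d\,\log d}{\log t},\qquad
\lambda_+(t)=\sqrt d\wedge\Big(\lambda(t)\sqrt{\log(e\lambda(t)^2)}\Big).
\]
These functions are non-increasing, and replacing $t$ by a fixed power of $t$ changes them by constant factors. Lower bounds will involve $\lambda_-$ and upper bounds $\lambda_+$. We always have $\lambda\le\lambda_-$ and $\lambda_+\lesssim\lambda\sqrt{\log d}$. Both $\lambda_-(t)$ and $\lambda_+(t)$ are of order $\sqrt d$ when $t$ is polynomial in $d$, and of order $1$ when $t\ge e^d$.

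\section{Matrix Estimation under Approximate Low Rank}

We give two estimators of a regular value matrix $Q=Q^\pi$. The first, \tlc, competes with $\zeta_\infty$ and has two phases. The second, \spe, competes with $\zeta_\svd$. Both take a precision $\eta\in(0,1]$ and a confidence level $\delta\in(0,1)$.

\subsection{Preliminaries}\label{sec:rollout}

A \emph{rollout} from $(s,a)$ is the discounted sum of the first $\lceil H\log(2H/\eta)\rceil$ rewards, when $a$ is played first and $\pi$ afterwards. It lies in $[-H,H]$, and its mean is within $\eta/2$ of $Q(s,a)$. By Hoeffding's inequality, the average of $\lceil8H^2\eta^{-2}\log(2/\delta')\rceil$ rollouts is within $\eta$ of $Q(s,a)$ with probability at least $1-\delta'$.

Let $Y$ be the matrix of such averages, with $\delta'=\delta/(2SA)$. Then $\|Y-Q\|_\infty\le\eta$ with probability at least $1-\delta/2$. The full matrix $Y$ appears only in the analysis, since \tlc\ generates an entry when it first reads it.

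\subsection{Phase 1: Reduction to a known linear space}

Let $m=\lceil16\nu^2\log(4d/\delta)\rceil$. Draw a list $\cI$ of $m$ states and a list $\cJ$ of $m$ actions, independently and uniformly, and read these rows and columns of $Y$. Let $\wh U,\wh W\in\RR^{m\times d}$ contain the leading left and right singular vectors of $Y_{\cI,\cJ}$. Define
\[
\wh F=Y_{:,\cJ}\wh W,\qquad \wh G=(Y_{\cI,:})^\top\wh U,\qquad
\cL=\{\wh FX^\top+X'\wh G^\top:\ X\in\RR^{A\times d},\ X'\in\RR^{S\times d}\}.
\]
The features $\wh F$ and $\wh G$ are inexact. The space $\cL$ absorbs the error of each of them separately, so that only the product of the two errors remains.

\begin{proposition}\label{prop:lin}
Let $Q$ be regular and $\|Y-Q\|_\infty\le\eta\le\bs(Q)/20$. With probability at least $1-\delta/2$ over $\cI$ and $\cJ$, there is $M\in\cL$ with
\[
\|M-Q\|_\infty\vee\|M-Y\|_\infty\le\tfrac32\big(\zeta_\infty(Q)+\eta\big).
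\]
\end{proposition}

The proof is in Appendix~\ref{app:lin}.

\subsection{Phase 2: Two-level cross completion}

It remains to reconstruct elements of $\cL$ stably from few entries. For an integer $t\ge2d$, let
\[
\Lambda(t)=\min\big\{(2D_p)^{1/(2p)}:\ p\in\{1,2,\dots\},\ 2D_p\le t\big\},\qquad D_p=\binom{d+p-1}{p}.
\]
This function is non-increasing and satisfies $1\le\Lambda(t)\le\sqrt{2d}$.

\begin{lemma}[after \cite{barvinok}]\label{lem:spanner}
For every $X\in\RR^{N\times d}$ and $t\ge2d$, there is $P\in\RR^{N\times N}$ such that $PX=X$, at most $t$ columns of $P$ are non-zero, and each row of $P$ has $\ell_1$ norm at most $\Lambda(t)$. Moreover, $\Lambda(t)\le10\lambda_+(t)$.
\end{lemma}

We call such a matrix a \emph{$t$-interpolator} of $X$. The lemma is proved in Appendix~\ref{app:spanner}.

Choose an integer $K$ with $2d\le K\le n$, and let $K'=\lfloor\sqrt{Kn}\rfloor\ge K$. Let $P$ and $P'$ be a $K$-interpolator and a $K'$-interpolator of $\wh F$. Let $R$ and $R'$ be the corresponding interpolators of $\wh G$. The output of \tlc\ is $\wh Q=\Pi(Y)$, where
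\begin{equation}\label{eq:Pi}
\Pi(Y)=PY(I-R')^\top+(I-P')YR^\top+P'Y(R')^\top .
\end{equation}
The three terms read $K$ rows, $K$ columns and one $K'\times K'$ block. No term contains both of the coarse interpolators $P$ and $R$. This is why the error involves
\[
\Gamma_K=\Lambda(K)\Lambda(K')
\]
instead of $\Lambda(K)^2$. Note that $\Gamma_K\le2d$. Since $K'\ge\sqrt n$, we also have $\Gamma_K\lesssim\lambda_+(K)\lambda_+(n)$.

\begin{theorem}\label{thm:tlc}
Let $Q$ be regular and $\eta\le\bs(Q)/20$. With probability at least $1-\delta$, the output of \tlc\ satisfies
\[
\|\wh Q-Q\|_\infty\le9\,\Gamma_K\big(\zeta_\infty(Q)+\eta\big).
\]
\tlc\ reads at most $(2m+3K)n$ entries of $Y$ and uses $\wt O((K+\nu^2)nH^3/\eta^2)$ samples. If entries of $Q$ can be read exactly, the error bound holds with $\eta=0$.
\end{theorem}

The proof is in Appendix~\ref{app:tlc}. Spikiness and condition number affect only the number of samples.

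\subsection{Estimating the truncated SVD}

The residual $Q-Q_d$ is orthogonal to the leading singular vectors of $Q$. It therefore cancels in averages against these vectors, and $Q_d$ can be estimated to any accuracy. Spectral Projection Estimation (\spe) does this through the identity $Q_d=QQ_d^\dagger Q$. Let $N_0=\lceil11H^2\eta^{-2}\log(6n^2/\delta)\rceil$.

\smallskip
{\it Step 1.} Let $\wt Q$ be the average of $nN_0$ independent copies of $SA\cdot Ze_se_a^\top$, where $(s,a)$ is uniform and $Z$ is a rollout from $(s,a)$. Write the truncated SVD as $\wt Q_d=\wt U\wt\Sigma\wt W^\top$.

\smallskip
{\it Step 2.} Let $\rho$ be the distribution on actions with $\rho_a\propto\|\wt W_{a,:}\|_2$. For each $s$, let the row $\Phi_{s,:}$ be the average of $N_0$ fresh copies of $Z\wt W_{a,:}/\rho_a$, where $a\sim\rho$ and $Z$ is a rollout from $(s,a)$. Thus $\Phi$ estimates $Q\wt W$. Form an estimate $\Psi$ of $Q^\top\wt U$ symmetrically. Return $\wh Q=\Phi\wt\Sigma^\dagger\Psi^\top$.

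\begin{theorem}\label{thm:spe}
Let $Q$ be regular and $\eta\le\bs(Q)/20$. \spe\ uses $\wt O(nH^3/\eta^2)$ samples. With probability at least $1-\delta$, we have $\|\wh Q-Q_d\|_\infty\le8\nu^2\eta$, and hence $\|\wh Q-Q\|_\infty\le\zeta_\svd(Q)+8\nu^2\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:spe}.

\section{Verified Policy Iteration}

The usual analysis of greedy policy iteration multiplies the evaluation error by $H^2$. The cautious update of \cite{capi} reduces this to $H$, but needs to know the error. With $\wt O(S)$ entry estimates per epoch, we can instead test each proposed action directly. The test also lets us use both estimators at once.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm 1: Verified Policy Iteration (\vpi).}

\smallskip
{\bf Input:} $d$, $\nu$, $K$, accuracy $\varepsilon\in(0,1]$, confidence $\delta$, any initial policy $\pi$.

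Set $\omega=\varepsilon/(8H)$, $N_{\rm ep}=\lceil H\log(8H/\varepsilon)\rceil$ and $\delta_0=\delta/(3N_{\rm ep})$. Repeat $N_{\rm ep}$ times:
\begin{enumerate}
\item \emph{(Evaluation.)} Estimate $Q^\pi$ by \tlc\ with $\eta=\omega/(20(d+\nu))$, and by \spe\ with $\eta=\omega/(20\nu^2)$, both at confidence $\delta_0$. Let $a_1(s)$ and $a_2(s)$ be greedy actions for the two estimates.
\item \emph{(Verification.)} For all $s$ and all $a\in\{\pi(s),a_1(s),a_2(s)\}$, compute a rollout average $q(s,a)$ with precision $\omega$ and $\delta'=\delta_0/(3S)$.
\item \emph{(Improvement.)} For each $s$, let $a'$ maximize $q(s,\cdot)$ over $\{a_1(s),a_2(s)\}$. Replace $\pi(s)$ by $a'$ if $q(s,a')\ge q(s,\pi(s))+2\omega$.
\end{enumerate}
{\bf Output:} the final policy $\hat\pi$.
\end{minipage}}

\medskip
\begin{theorem}\label{thm:vpi}
In a regular MDP, with probability at least $1-\delta$, \vpi\ returns a policy with
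\[
\|V^\star-V^{\hat\pi}\|_\infty\le\varepsilon+2H\max_\pi\min\big\{\zeta_\svd(Q^\pi),\ 9\Gamma_K\,\zeta_\infty(Q^\pi)\big\}.
\]
The number of samples is at most a universal constant times
\[
(K+\nu^2)(d+\nu)^2\,\frac{nH^6}{\varepsilon^2}\,\log^4\frac{nH\nu}{\varepsilon\delta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:vpi}. For $K=2d$, the loss is at most $\varepsilon+\min\{2H\zeta_\svd,36dH\zeta_\infty\}$, with $\wt O(\alpha^4\kappa^4d^3(S+A)H^6/\varepsilon^2)$ samples. We have not optimized this polynomial. Compared with the leading term for \texttt{LoRa-PI}, it is smaller by $H^2$ and larger by $\alpha^2d$. Unlike \texttt{LoRa-PI}, our algorithm is given $d$ and a bound on $\alpha\kappa$.

\section{Lower Bounds}

In Theorems~\ref{thm:lower} to~\ref{thm:main}, $B$ is an integer and
\begin{equation}\label{eq:range}
d\ge6,\qquad \alpha,\kappa\ge C_0,\qquad 0<\zeta\le\frac1{C_0dH},\qquad d\le B\le\frac{S\wedge A}{50d}.
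\end{equation}
The last inequality says that $Bn\le SA/(50d)$. The lower bounds hold for arbitrarily small $\zeta$.

\subsection{Hiding a reward in a well-conditioned MDP}

\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, $\ \cE_\infty(Bn)\gtrsim\lambda_-(B)\,\lambda_-(n)\,H\zeta$. This holds already for MDPs with deterministic rewards and known deterministic transitions.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, rests on two observations. First, for feature matrices $F$ and $G$, the rank of
\begin{equation}\label{eq:block}
\begin{pmatrix}FX_1+X_2G^\top&FJ_1^\top\\ J_2G^\top&0\end{pmatrix}
=\begin{pmatrix}F\\0\end{pmatrix}\begin{pmatrix}X_1&J_1^\top\end{pmatrix}
+\begin{pmatrix}X_2\\J_2\end{pmatrix}\begin{pmatrix}G^\top&0\end{pmatrix}
\end{equation}
is at most the total number of columns of $F$ and $G$, whatever $X_1$ and $X_2$ are. The off-diagonal blocks serve to keep the matrix well conditioned.

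Second, let $x$ and $y$ be indicators of a row and of a column. Nearly orthogonal features give vectors $\hat x$ and $\hat y$ in the ranges of $F$ and $G$ that are uniformly within about $d^{-1/2}$ of $x$ and $y$. Now
\begin{equation}\label{eq:spike}
xy^\top=\hat xy^\top+(x-\hat x)\hat y^\top+(x-\hat x)(y-\hat y)^\top .
\end{equation}
The first two terms fit in the upper left block of \eqref{eq:block}, and the last has entries of size about $1/d$. A reward of about $d\zeta$ can thus be placed at an unknown pair without changing any other reward. A self-loop turns it into a value of $dH\zeta$.

\subsection{The constant two}

\begin{theorem}\label{thm:lowersvd}
Under \eqref{eq:range}, $\ \cE_\svd(Bn)\ge\big(2-O(\sqrt d\,H\zeta+1/A)\big)H\zeta$.
\end{theorem}

The proof is in Appendix~\ref{app:lowersvd}.

\subsection{The minimax loss}\label{sec:minimax}

Combining the upper and lower bounds gives our main result.

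\begin{theorem}\label{thm:main}
Assume \eqref{eq:range} and $B\ge(d\alpha\kappa H\zeta^{-1}\log n)^{C_0}$. Then
\begin{gather*}
\lambda_-(B)\lambda_-(n)\ \lesssim\ \frac{\cE_\infty(Bn)}{H\zeta}\ \lesssim\ \lambda_+(B)\lambda_+(n),\\
2-O\big(\sqrt d\,H\zeta+1/A\big)\ \le\ \frac{\cE_\svd(Bn)}{H\zeta}\ \le\ 2+B^{-1/8}.
\end{gather*}
In particular, for fixed $q$ and up to constants depending only on $q$,
\[
\cE_\infty(Bn)\ \text{ is of order }\
\begin{cases}
d\,H\zeta&\text{if } n\le d^q,\\
\sqrt d\,H\zeta&\text{if } B\le d^q\text{ and } n\ge e^d,\\
H\zeta&\text{if } B\ge e^d.
\end{cases}
\]
\end{theorem}

The case $\gamma=0$ gives a statement about matrices alone, for a wider range of budgets.

\begin{corollary}\label{cor:matrix}
Assume \eqref{eq:range} with $H=1$, and $B\ge C_0\nu^2\log d$. Consider algorithms that adaptively read exact entries of a regular matrix $Q$ with $\zeta_\infty(Q)\le\zeta$, and must succeed with probability at least $3/4$.
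\begin{enumerate}
\item[(i)] With $Bn$ entries, the best achievable bound on $\|\wh Q-Q\|_\infty$ lies between constant multiples of $\lambda_-(B)\lambda_-(n)\zeta$ and $\lambda_+(B)\lambda_+(n)\zeta$.
\item[(ii)] If the entries read must lie in the union of $B$ rows and $B$ columns, it is at least a constant multiple of $\lambda_-(B)^2\zeta$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

\medskip\noindent{\bf The threshold in Definition~\ref{def:reg}.} If the constant $1/20$ is replaced by $3$, the amplification must grow with $\kappa$. Take $\gamma=0$, $d=2$, $S=A=3p$ and $1/p\le\zeta\le1$. Consider the reward matrices $\operatorname{diag}(\mathbf 1\mathbf 1^\top,\zeta\mathbf 1\mathbf 1^\top,e_ie_j^\top)$, with blocks of size $p$ and $i,j\in[p]$. Their non-zero singular values are $p$, $\zeta p$ and $1$. So the spikiness is at most $3$, the condition number is $\kappa=1/\zeta$, and $\zeta_\infty\le\zeta=3\bs$. By Lemma~\ref{lem:needle} below, a learner with at most $p^2/2-p$ samples loses $1=\kappa\zeta$ on one of them with probability at least $1/2$.

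\section{Conclusion}

The factor $d\kappa^2\alpha^2$ in the approximate-rank guarantee of \cite{sjp} can be reduced to $2$, and no further. This is possible because the SVD residual is orthogonal to the signal. For an arbitrary bounded residual, the amplification is a product of two factors. The factor $\lambda(B)$ is of the kind familiar from known features. The additional factor $\lambda(n)$ arises because the features are unknown on both sides.

Outside the three regimes of Theorem~\ref{thm:main}, our bounds on $\cE_\infty$ can differ by a factor $O(\log d)$. A gap of the same form separates the known bounds on the rank of entry-wise perturbations of the identity \cite{alon,triangular}, and we do not close it. We also leave open the smallest polynomial in $d$, $\alpha$, $\kappa$ and $H$ at which the optimal loss is reached.

\appendix

\section{Two-Level Cross Estimation Analysis}

The published results used in the proofs are stated in Appendix~\ref{app:facts}.

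\subsection{Proof of Proposition~\ref{prop:lin}}\label{app:lin}

Let $L$ attain $\zeta_\infty(Q)$. Put $\xi=\zeta_\infty(Q)+\eta$, so that $\|Y-L\|_\infty\le\xi\le\bs(Q)/10$. By Weyl's inequality, $\bs(L)\ge\frac{19}{20}\bs(Q)$. Hence $L$ has rank exactly $d$, and $\xi\le\bs(L)/8$. By \eqref{eq:reg} and $\nu\ge2$,
\[
\|L\|_\infty\le(\nu+\tfrac1{20})\bs(Q)\le\sqrt2\,\nu\,\bs(L).
\]

{\it The sampled block is well conditioned.} Write the SVD as $L=U\Sigma W^\top$. Since $U_{s,:}=L_{s,:}W\Sigma^{-1}$, we have $S\|U_{s,:}\|_2^2\le\|L\|_\infty^2/\bs(L)^2\le2\nu^2$. For uniform $s$, the matrix $S\,U_{s,:}^\top U_{s,:}$ has mean $I_d$. Fact~\ref{fact:chernoff} gives $\sigma_d(U_{\cI,:})^2\ge m/(2S)$, except with probability $de^{-m/(16\nu^2)}\le\delta/4$. The same argument applies to $W_{\cJ,:}$. On both events,
\[
\sigma_d(L_{\cI,\cJ})\ge m\,\bs(L)/2 .
\]
Let $Z=\wh U^\top L_{\cI,\cJ}\wh W\in\RR^{d\times d}$. We have $\|Y_{\cI,\cJ}-L_{\cI,\cJ}\|_\op\le m\xi$ and $\sigma_d(\wh U^\top Y_{\cI,\cJ}\wh W)=\sigma_d(Y_{\cI,\cJ})$. Two applications of Weyl's inequality give
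\[
\sigma_d(Z)\ge\sigma_d(L_{\cI,\cJ})-2m\xi\ge m\,\bs(L)/4 .
\]

{\it Removing the product of the errors.} Define $F=L_{:,\cJ}\wh W$ and $G^\top=\wh U^\top L_{\cI,:}$. With the $d\times d$ matrices $Z_1=\wh U^\top U_{\cI,:}$ and $Z_2=(W_{\cJ,:})^\top\wh W$, we have
\[
F=U\Sigma Z_2,\qquad G^\top=Z_1\Sigma W^\top,\qquad Z=Z_1\Sigma Z_2 .
\]
Since $Z$ is invertible, so are $Z_1$ and $Z_2$. Therefore $L=FZ^{-1}G^\top$. Let
\[
M=L-(F-\wh F)Z^{-1}(G-\wh G)^\top=\wh FZ^{-1}G^\top+(F-\wh F)Z^{-1}\wh G^\top\in\cL .
\]
Each row of $F-\wh F$ and of $G-\wh G$ has Euclidean norm at most $\sqrt m\,\xi$. Hence
\[
\|M-L\|_\infty\le\frac{m\xi^2}{\sigma_d(Z)}\le\frac{4\xi^2}{\bs(L)}\le\frac\xi2 .
\]
Both $Q$ and $Y$ are within $\xi$ of $L$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:spanner}}\label{app:spanner}

If $X=0$, take $P=0$. Otherwise let $x_1,\dots,x_N$ be the rows of $X$, and let $p$ attain $\Lambda(t)$. The symmetric tensors $z_i=x_i^{\otimes p}$ span a space of dimension $D$, with $1\le D\le D_p$. In this space, choose a multiset $\mathcal B$ of $2D$ indices that maximizes the determinant of $V=\sum_{i\in\mathcal B}z_iz_i^\top$. The maximum is positive.

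Fix an index $s$ and let $\tau=z_s^\top V^{-1}z_s$. Adding $z_s$ to the multiset multiplies the determinant by $1+\tau$. Over the $2D+1$ vectors of the enlarged multiset, the numbers $z^\top(V+z_sz_s^\top)^{-1}z$ sum to $D$. One of them is thus at most $1/2$, and removing that vector multiplies the determinant by at least $1/2$. Maximality gives $\tau\le1$, that is, $z_sz_s^\top\preceq V$. Testing this inequality on $y^{\otimes p}$ yields
\[
\langle x_s,y\rangle^{2p}\le\sum_{i\in\mathcal B}\langle x_i,y\rangle^{2p}\le2D_p\max_{i\in\mathcal B}\langle x_i,y\rangle^{2p}\qquad\text{for all }y\in\RR^d .
\]
By the separation theorem, $x_s\in\Lambda(t)\operatorname{conv}\{\pm x_i:i\in\mathcal B\}$. The coefficients of this representation form row $s$ of $P$.

For the last claim, let $u=\lambda(t)^2\ge1$ and $v=5u\log(eu)$. If $d\le v$, then $\Lambda(t)^2\le2d\le2v$. Otherwise take $p=\lfloor d/v\rfloor\ge d/(2v)$. Then
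\[
2D_p\le\big(2e(1+d/p)\big)^p\le(6ev)^p .
\]
We have $\log(6ev)=\log30+\log(eu)+\log\log(eu)\le5\log(eu)=v/u$. Hence $\log(2D_p)\le d/u\le\log t$, and $p$ is admissible. In both cases $\Lambda(t)^2\le6ev\le100u\log(eu)$. Together with $\Lambda(t)\le\sqrt{2d}$, this proves $\Lambda(t)\le10\lambda_+(t)$. \qed

\subsection{Proof of Theorem~\ref{thm:tlc}}\label{app:tlc}

The linear map $\Pi$ fixes every element of $\cL$. Indeed, $P\wh F=P'\wh F=\wh F$ and $R\wh G=R'\wh G=\wh G$, so
\begin{align*}
\Pi(\wh FX^\top)&=\wh FX^\top(I-R')^\top+0+\wh FX^\top(R')^\top=\wh FX^\top,\\
\Pi(X'\wh G^\top)&=0+(I-P')X'\wh G^\top+P'X'\wh G^\top=X'\wh G^\top .
\end{align*}
Since $1\le\Lambda(K')\le\Lambda(K)$, every matrix $X$ satisfies
\[
\|\Pi(X)\|_\infty\le\big(2\Lambda(K)(1+\Lambda(K'))+\Lambda(K')^2\big)\|X\|_\infty\le5\Gamma_K\|X\|_\infty .
\]
With probability at least $1-\delta$, we have $\|Y-Q\|_\infty\le\eta$ and Proposition~\ref{prop:lin} supplies $M\in\cL$. Then
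\[
\|\Pi(Y)-Q\|_\infty\le\|\Pi(Y-M)\|_\infty+\|M-Q\|_\infty\le(5\Gamma_K+1)\cdot\tfrac32\big(\zeta_\infty(Q)+\eta\big),
\]
which gives the bound because $\Gamma_K\ge1$. Phase 1 reads at most $2mn$ entries, and Phase 2 at most $2Kn+(K')^2\le3Kn$. Each entry costs $\wt O(H^3/\eta^2)$ samples. With exact entries, take $Y=Q$ and $\eta=0$ throughout. \qed

\section{Spectral Projection Estimation Analysis}\label{app:spe}

We prove Theorem~\ref{thm:spe}. \spe\ uses at most $3nN_0$ rollouts, which gives the sample count. Write $\sigma_d=\sigma_d(Q)$ and $\bs=\bs(Q)$.

\smallskip
{\it Concentration.} For Step 1, apply Fact~\ref{fact:bernstein} with $b=SAH$, $v=SAnH^2$ and $t=\eta\sqrt{SA}/2$. In Step 2, conditionally on Step 1, each summand has norm at most $H\sum_a\|\wt W_{a,:}\|_2\le H\sqrt{dA}$. Apply the same fact with $b=H\sqrt{dA}$, $v=b^2$ and $t=\eta\sqrt{dA}/2$, and symmetrically for $\Psi$.

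In every case $bt\le v/2$, so the exponent is at least $3N_0\eta^2/(32H^2)\ge\log(6n^2/\delta)$. The dimensional prefactors sum to at most $2n+2n(d+1)\le6n^2$. We add the rollout bias, which is at most $\eta/2$ per entry. With probability at least $1-\delta$, for all $s$ and $a$,
\begin{equation}\label{eq:conc}
\begin{gathered}
\|\wt Q-Q\|_\op\le\eta\sqrt{SA}\le\sigma_d/20,\\
\|\Phi_{s,:}-(Q\wt W)_{s,:}\|_2\le\eta\sqrt{dA},\qquad
\|\Psi_{a,:}-(Q^\top\wt U)_{a,:}\|_2\le\eta\sqrt{dS}.
\end{gathered}
\end{equation}

{\it The pseudo-inverse.} Write $Q_d=U\Sigma W^\top$. From $QQ_d^\dagger=UU^\top$ and $\wt Q_d^\dagger\wt Q=\wt W\wt W^\top$, we get
\[
\wt Q_d^\dagger-Q_d^\dagger=\wt Q_d^\dagger(I-UU^\top)-(I-\wt W\wt W^\top)Q_d^\dagger+\wt Q_d^\dagger(Q-\wt Q)Q_d^\dagger .
\]
In the first term we may replace $I$ by $\wt U\wt U^\top$, and in the second by $WW^\top$. Weyl's inequality gives $\|\wt Q_d^\dagger\|_\op\le20/(19\sigma_d)$. By \eqref{eq:reg}, Fact~\ref{fact:wedin} applies, and so
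\[
\|\wt Q_d^\dagger-Q_d^\dagger\|_\op\le\Big(\frac{40}{19}+2+\frac{20}{19}\Big)\frac{\eta\sqrt{SA}}{\sigma_d^2}\le\frac{6\eta\sqrt{SA}}{\sigma_d^2}.
\]
The rows of $Q$ have norm at most $\sqrt A\,\nu\bs$, and its columns at most $\sqrt S\,\nu\bs$. As $Q_d=QQ_d^\dagger Q$, it follows that $\|Q\wt Q_d^\dagger Q-Q_d\|_\infty\le6\nu^2\eta$.

\smallskip
{\it The outer factors.} We have $Q\wt Q_d^\dagger Q=(Q\wt W)\wt\Sigma^{-1}(Q^\top\wt U)^\top$. By \eqref{eq:conc},
\[
\|\wh Q-Q\wt Q_d^\dagger Q\|_\infty\le\frac{20}{19\bs}\big(2\eta\sqrt d\,\nu\bs+\eta^2d\big)\le2\nu^2\eta,
\]
where we used $\sqrt d\le\nu/2$ and $\eta\le\bs/20$. Adding the two bounds completes the proof. \qed

\section{Analysis of \vpi}\label{app:vpi}

We prove Theorem~\ref{thm:vpi}. Let $b=\max_\pi\min\{\zeta_\svd(Q^\pi),9\Gamma_K\zeta_\infty(Q^\pi)\}$. Condition on the past, and consider an epoch that starts with $\pi$ and ends with $\pi'$.

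\smallskip
{\it One proposal is nearly greedy.} We claim that, with probability at least $1-2\delta_0$,
\begin{equation}\label{eq:proposal}
\max_{i=1,2}Q^\pi(s,a_i(s))\ge\max_aQ^\pi(s,a)-2b-2\omega\qquad\text{for all }s.
\end{equation}
If $\|Q^\pi\|_\infty<\omega$, this holds for any proposals. Otherwise \eqref{eq:reg} gives $\bs(Q^\pi)\ge\omega/\nu$, so both precisions are at most $\bs(Q^\pi)/20$. By Theorems~\ref{thm:tlc} and~\ref{thm:spe} and the bound $\Gamma_K\le2d$, the two estimates have entry-wise errors at most $9\Gamma_K\zeta_\infty(Q^\pi)+\omega$ and $\zeta_\svd(Q^\pi)+\omega$. One of these is at most $b+\omega$, which proves \eqref{eq:proposal}.

\smallskip
{\it The update is safe.} With probability at least $1-\delta_0$, every $q(s,a)$ is within $\omega$ of $Q^\pi(s,a)$. If the test at $s$ succeeds, then $Q^\pi(s,a')\ge V^\pi(s)$ and $Q^\pi(s,a')\ge\max_iQ^\pi(s,a_i(s))-2\omega$. If it fails, then $\pi'(s)=\pi(s)$ and
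\[
V^\pi(s)\ge q(s,a')-3\omega\ge\max_iQ^\pi(s,a_i(s))-4\omega .
\]
Let $\cT_{\pi'}$ and $\cT^\star$ be the Bellman evaluation and optimality operators. We have shown that
\[
\cT_{\pi'}V^\pi\ge V^\pi\qquad\text{and}\qquad\cT_{\pi'}V^\pi\ge\cT^\star V^\pi-(2b+6\omega)\mathbf 1 .
\]
By monotonicity, the first inequality implies $V^{\pi'}=\lim_j\cT_{\pi'}^jV^\pi\ge\cT_{\pi'}V^\pi$. The second then gives
\[
\|V^\star-V^{\pi'}\|_\infty\le\gamma\|V^\star-V^\pi\|_\infty+2b+6\omega .
\]
With probability at least $1-\delta$, this holds in every epoch. The final loss is then at most
\[
2H\gamma^{N_{\rm ep}}+H(2b+6\omega)\le\varepsilon/4+2Hb+3\varepsilon/4 .
\]

{\it Sample count.} Let $\ell=\log(nH\nu/(\varepsilon\delta))$. There are $O(H\ell)$ epochs. In each, \tlc\ reads $O((K+\nu^2)n\ell)$ entries, at $O((d+\nu)^2H^5\ell^2/\varepsilon^2)$ samples per entry. \spe\ and the verification together use $O(\nu^4nH^5\ell^2/\varepsilon^2)$ samples, which is of no larger order. \qed

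\section{Lower Bound Analysis}

\subsection{Two lemmas}

\begin{lemma}\label{lem:needle}
Let $\cM_0,\dots,\cM_N$ be MDPs with the same transitions and with deterministic rewards. Suppose that for $\theta\in[N]$ the rewards of $\cM_\theta$ and $\cM_0$ differ only on a set $\Omega_\theta$ of pairs, and that these sets are disjoint. Suppose that each policy has loss less than $\Delta$ in at most $g$ of $\cM_1,\dots,\cM_N$. Consider a learner that, on $\cM_0$, always samples from at most $t$ of the sets $\Omega_\theta$. If $t+g\le N/2$, then on some $\cM_\theta$ its loss is at least $\Delta$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix the randomness of the learner and of the transitions. If the run on $\cM_0$ avoids $\Omega_\theta$, then the run on $\cM_\theta$ is identical and returns the same policy. The loss is therefore at least $\Delta$ for at least $N-t-g\ge N/2$ values of $\theta$. Average over the randomness.
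\end{proof}

A learner with at most $T$ samples satisfies the hypothesis with $t=T$.

\begin{lemma}\label{lem:frame}
Let $k\ge2$ be a power of two, let $N$ be a positive multiple of $4k$, and set
\[
\mu(N)=\min\Big\{1,\ 2\sqrt{\frac{\log N}k},\ \frac{2\log N}{\sqrt k\,\log k}\Big\}.
\]
There are $u_0,\dots,u_{N-1}\in\{\pm1\}^k$ with $\sum_iu_iu_i^\top=NI_k$ and $|\langle u_i,u_j\rangle|\le\mu(N)k$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Index the coordinates by the field $\mathbb F_k$, and let $\psi(t)=(-1)^{\operatorname{Tr}t}$. Given sign vectors $\chi_1,\dots,\chi_{N/k}$, consider the $N$ vectors $t\mapsto\chi_b(t)\psi(gt)$, for $b\in[N/k]$ and $g\in\mathbb F_k$. For fixed $b$ they form an orthogonal basis. This gives the identity for $\sum_iu_iu_i^\top$, and leaves only the inner products with $b\ne b'$ to be bounded. We show that each of the three terms defining $\mu(N)$ can be achieved. The first is trivial.

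For the second, choose the $\chi_b$ independently and uniformly. Each inner product is a sum of $k$ independent signs. It exceeds $2\sqrt{k\log N}$ in absolute value with probability at most $2N^{-2}$. There are fewer than $N^2/2$ pairs, so a good choice exists.

For the third, let $q=\lceil\log_k(N/k)\rceil\le\log_kN$. Take $\chi_b=\psi\circ f_b$, with distinct polynomials $f_b$ in the $\mathbb F_k$-span of $t^3,t^5,\dots,t^{2q+1}$. Each inner product is $\sum_t\psi(f(t))$ for a polynomial $f$ of odd degree at most $2q+1$. By Fact~\ref{fact:weil}, its absolute value is at most $2q\sqrt k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k$ be the power of two with $3k\le d<6k$. Then $k\ge2$. Let $m_1\le S/4$ and $m_2\le A/4$ be positive multiples of $4k$, to be chosen at the end. Take vectors $(u_i)_{i<m_1}$ and $(w_j)_{j<m_2}$ from Lemma~\ref{lem:frame}, and set
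\[
h=\frac{\zeta}{\mu(m_1)\mu(m_2)} .
\]
Since $\mu\ge k^{-1/2}$, condition \eqref{eq:range} gives $h\le k\zeta\le1/(2H)$.

\paragraph{States and actions.} We use the following disjoint sets.
\begin{itemize}
\item $\cS_1$ has $\lfloor S/(4m_1)\rfloor$ states of each \emph{type} $i\in\{0,\dots,m_1-1\}$.
\item $\cS_2$ has $\lfloor S/(4d)\rfloor$ states with each \emph{label} in $[d-k]$.
\item $\cA_1$ has $\lfloor A/(4m_2)\rfloor$ actions of each type $(j,\epsilon)$, where $j\in\{0,\dots,m_2-1\}$ and $\epsilon=\pm1$.
\item $\cA_2$ has $\lfloor A/(4d)\rfloor$ actions with each label in $[k]$.
\end{itemize}
All these integer parts are positive, so $|\cS_1|\asymp S$ and $|\cA_1|\asymp A$. Fix a state $\bot$ outside $\cS_1\cup\cS_2$. An action of type $(j,\epsilon)$ is \emph{looping} if $k$ divides $j$. Let $z\in\{0,1\}^{\cA_1}$ be the indicator of the looping actions. There are at most $A/k$ of them.

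\paragraph{Features.} Let $F\in\{\pm1\}^{\cS_1\times k}$ have row $u_i$ at each state of type $i$.

The Sylvester--Hadamard matrix of order $4k$ has entries $(-1)^{\langle b,b'\rangle}$, where $b$ and $b'$ are the binary expansions of the row and column indices in $\{0,\dots,4k-1\}$. Let $g_j$ consist of the first $d-2k$ entries of its row $j\bmod4k$. Note that $k\le d-2k<4k$. Let $G\in\{\pm1\}^{\cA_1\times(d-k)}$ have row $(\epsilon w_j,g_j)$ at each action of type $(j,\epsilon)$. Then
\[
F^\top F=|\cS_1|\,I_k,\qquad G^\top G=|\cA_1|\,I_{d-k},
\]
because the cross terms between the two parts of $G$ cancel over $\epsilon$. The first $k$ columns of the Hadamard matrix span all functions of $j\bmod k$. Hence $z$ lies in the range of $G$.

Let $J_1\in\{0,1\}^{\cA_2\times k}$ and $J_2\in\{0,1\}^{\cS_2\times(d-k)}$ be the indicator matrices of the labels.

\paragraph{The MDPs.} An instance is indexed by $\theta=(i^\star,j^\star)$, where $k$ divides $j^\star$. There are $N=m_1m_2/k$ instances. Let $x\in\RR^{\cS_1}$ be the indicator of type $i^\star$. Let $y\in\RR^{\cA_1}$ equal $\epsilon$ on type $(j^\star,\epsilon)$ and $0$ elsewhere. On $(\cS_1\cup\cS_2)\times(\cA_1\cup\cA_2)$, the reward matrix of $\cM_\theta$ is
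\[
r=\begin{pmatrix}\frac{1-\gamma}2\mathbf 1z^\top+h\,xy^\top&\frac12FJ_1^\top\\[2pt] \frac12J_2G^\top&0\end{pmatrix}.
\]
All other rewards are zero. A looping action played in $\cS_1$ leaves the state unchanged. Every other pair leads to $\bot$, which has value zero. The MDP $\cM_0$ is the same without the term $h\,xy^\top$. All rewards lie in $[-1,1]$.

Fix a policy $\pi$ and a state $s\in\cS_1$. If $\pi(s)$ is looping, then $V^\pi(s)=\frac12+Hh\,x_sy_{\pi(s)}\in[0,1]$. Otherwise $V^\pi(s)\in\{0,\pm\frac12\}$. Put $v_s=\frac{1-\gamma}2+\gamma V^\pi(s)$. Apart from zero rows and columns,
\[
Q^\pi=\begin{pmatrix}X&\frac12FJ_1^\top\\[2pt] \frac12J_2G^\top&0\end{pmatrix},\qquad X=vz^\top+h\,xy^\top,\qquad \|Q^\pi\|_\infty\le1 .
\]

\paragraph{Approximation error.} Let $\hat x=Fu_{i^\star}/k$, and let $\hat y_a=\epsilon\langle w_j,w_{j^\star}\rangle/k$ for $a$ of type $(j,\epsilon)$. These vectors lie in the ranges of $F$ and $G$. They agree with $x$ on type $i^\star$ and with $y$ on the types $(j^\star,\pm1)$. Lemma~\ref{lem:frame} therefore gives
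\[
\|x-\hat x\|_\infty\le\mu(m_1),\qquad\|y-\hat y\|_\infty\le\mu(m_2).
\]
By \eqref{eq:spike},
\[
X-h(x-\hat x)(y-\hat y)^\top=h\,\hat xy^\top+\big(h(x-\hat x)\hat y^\top+vz^\top\big),
\]
which has the form $FX_1+X_2G^\top$. By \eqref{eq:block}, replacing $X$ with this matrix in $Q^\pi$ gives rank at most $k+(d-k)=d$. Thus $\zeta_\infty(Q^\pi)\le h\mu(m_1)\mu(m_2)=\zeta$.

\paragraph{Regularity.} Put $\beta=\sqrt{SA/d}$. The block $X$ has at most $A/k$ non-zero columns, with entries in $[-1,1]$. Hence $\|X\|_\op\le\sqrt{SA/k}\lesssim\beta$. The non-zero singular values of the two off-diagonal blocks are all equal to, respectively,
\[
\beta_1=\tfrac12\sqrt{|\cS_1|\lfloor A/(4d)\rfloor}\asymp\beta,\qquad
\beta_2=\tfrac12\sqrt{|\cA_1|\lfloor S/(4d)\rfloor}\asymp\beta .
\]
So $\sigma_1(Q^\pi)\lesssim\beta$. Let a bar denote normalization of the columns of a matrix. Both $\operatorname{diag}(\bar F,\bar J_2)$ and $\operatorname{diag}(\bar G,\bar J_1)$ have $d$ orthonormal columns, and
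\[
\operatorname{diag}(\bar F,\bar J_2)^\top\,Q^\pi\,\operatorname{diag}(\bar G,\bar J_1)=\begin{pmatrix}X'&\beta_1I_k\\ \beta_2I_{d-k}&0\end{pmatrix},\qquad X'=\bar F^\top X\bar G .
\]
The inverse of this $d\times d$ matrix is
\[
\begin{pmatrix}0&\beta_2^{-1}I_{d-k}\\ \beta_1^{-1}I_k&-X'/(\beta_1\beta_2)\end{pmatrix},
\]
whose norm is $O(1/\beta)$. Hence $\sigma_d(Q^\pi)\gtrsim\beta$, and $\|Q^\pi\|_\F\ge\sqrt d\,\sigma_d(Q^\pi)\gtrsim\sqrt{SA}$. The condition number and the spikiness are thus bounded by universal constants, and $\bs(Q^\pi)\gtrsim d^{-1/2}$. For $C_0$ large, \eqref{eq:range} makes every $Q^\pi$ regular.

\paragraph{Hardness.} In $\cM_\theta$, a state of type $i^\star$ has optimal value $\frac12+Hh$. Its value under $\pi$ is at most $\frac12$ unless $\pi$ plays an action of type $(j^\star,+1)$ there. For each $i^\star$, a given policy thus has loss less than $Hh$ for at most one $j^\star$. The sets $\Omega_\theta=\operatorname{supp}(xy^\top)$ are disjoint. So Lemma~\ref{lem:needle} applies with $\Delta=Hh$ and $g=m_1$.

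Let $T=Bn$. If $S\ge A$, let $m_1$ be the largest multiple of $4k$ not exceeding $n/4$, and let $m_2=32kB$. If $S<A$, exchange the two choices. By \eqref{eq:range}, $32kB\le(S\wedge A)/4$, so the choices are admissible, and the first number is at least $n/8$. Hence $N\ge4T$ and $T+m_1\le2T\le N/2$. We conclude that
\[
\cE_\infty(T)\ge Hh\ge\frac{H\zeta}{\mu(32kB)\,\mu(n)},
\]
since the formula defining $\mu$ is non-decreasing. Finally, $k\asymp d$ and $\log k\asymp\log d$ give $1/\mu(t)\gtrsim\lambda_-(t)$. Also $32kB\le B^4$, because $B\ge d\ge6$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lowersvd}}\label{app:lowersvd}

\paragraph{The MDPs.} Let $0<h\le\zeta$, to be chosen at the end. Take disjoint sets $\cS_1$ and $\cS_2$ of $\lfloor S/4\rfloor$ states each, and a set $\cA_1$ of $3\lfloor A/6\rfloor$ actions. Let $z_a=1$ on one third of $\cA_1$ and $z_a=\frac12$ on the rest.

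At a state of $\cS_1$, an action $a\in\cA_1$ pays $3h$. It keeps the state with probability $z_a$, and otherwise leads to a state $\bot$ of value zero. At a state of $\cS_2$, it pays $z_a/\sqrt d$ and leads to $\bot$.

On further states and actions we place a block of rewards $Q_0$, with transitions to $\bot$. It consists of $d-1$ rows of a Hadamard matrix whose order is the power of two in $[d,2d)$. Each row is repeated $\lfloor S/(4d)\rfloor$ times, and each column $\lfloor A/(4d)\rfloor$ times. Its $d-1$ non-zero singular values are equal and of order $\sqrt{SA/d}$. All remaining pairs pay zero and lead to $\bot$. This defines $\cM_0$.

For $\theta=(s^\star,a^\star)$ with $s^\star\in\cS_1$ and $z_{a^\star}=1$, the MDP $\cM_\theta$ pays $5h$ instead of $3h$ at $\theta$. The optimal value of $s^\star$ is $5Hh$, and any policy with $\pi(s^\star)\ne a^\star$ obtains at most $3Hh$ there. By \eqref{eq:range}, the number of instances is $N=\lfloor S/4\rfloor\lfloor A/6\rfloor\ge SA/30$, while $Bn+S\le2Bn\le SA/150$. So Lemma~\ref{lem:needle} applies with $\Delta=2Hh$ and $g=S$. It remains to check that these MDPs belong to the class.

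\paragraph{The value matrices.} Apart from zero rows and columns, $Q^\pi=\operatorname{diag}(Q_0,M)$, where $M=xz^\top+E$ is indexed by $(\cS_1\cup\cS_2)\times\cA_1$. On $\cS_2$, we have $x_s=d^{-1/2}$ and $E=0$. On $\cS_1$, we have $x_s=4h+\gamma V^\pi(s)\in[0,9Hh]$ and
\[
E(s,a)=\begin{cases}+h&\text{if }z_a=\frac12\text{ or }(s,a)=\theta,\\ -h&\text{otherwise.}\end{cases}
\]
Every row of $E$ other than row $s^\star$ is orthogonal to $z$.

\paragraph{The leading singular triple of $M$.} In this paragraph only, inner products, Euclidean norms and matrix--vector products are taken with respect to the uniform probability measures on the rows and columns of $M$. This rescales all singular values by a common factor and does not change the truncated SVD.

Write $xz^\top=\sigma\bar x\bar z^\top$, with unit vectors $\bar x$ and $\bar z$. Since $9Hh\le d^{-1/2}$, we have $\sigma\asymp d^{-1/2}$ and $\|\bar x\|_\infty,\|\bar z\|_\infty\le\sqrt2$. By \eqref{eq:range}, the ratio $h/\sigma$ is smaller than any prescribed constant when $C_0$ is large. Put $\varrho=\sqrt d\,Hh+1/A\le1$. The description of $E$ gives
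\[
\|E\bar z\|_\infty\lesssim h/A\le\varrho h,\qquad
\|E^\top\bar x\|_\infty\lesssim\sqrt d\,Hh^2\le\varrho h,\qquad
h^2/\sigma\lesssim\varrho h .
\]
Let $(\hat\sigma,u,w)$ be the leading singular triple of $M$, signed so that $\langle w,\bar z\rangle\ge0$. The operator norm of $E$ is at most $h$. Fact~\ref{fact:wedin}, at rank one, gives $\|w-\bar z\|_2\lesssim h/\sigma$. Consequently $1-\langle\bar z,w\rangle=\frac12\|w-\bar z\|_2^2\lesssim h^2/\sigma^2$. We also have $\|E(w-\bar z)\|_\infty\le h\|w-\bar z\|_2$. From
\[
\hat\sigma u=Mw=\sigma\langle\bar z,w\rangle\bar x+E\bar z+E(w-\bar z)
\]
we obtain $\|\hat\sigma u-\sigma\bar x\|_\infty\lesssim\varrho h$. Taking Euclidean norms gives $|\hat\sigma-\sigma|\lesssim\varrho h$, and so $\|u-\bar x\|_\infty\lesssim\varrho h/\sigma$. Next,
\[
\hat\sigma w=M^\top u=\sigma\langle\bar x,u\rangle\bar z+E^\top\bar x+E^\top(u-\bar x)
\]
gives $\|\hat\sigma w-\sigma\bar z\|_\infty\lesssim\varrho h$. Hence $\|\hat\sigma uw^\top-xz^\top\|_\infty\le C_1\varrho h$ for a universal constant $C_1$.

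\paragraph{Conclusion.} In the usual normalization, $\sigma_1(M)\asymp\sqrt{SA/d}$ and $\sigma_2(M)\le h\sqrt{SA}$. The $d$ leading singular values of $Q^\pi$ are therefore $\sigma_1(M)$ and those of $Q_0$, all of order $\sqrt{SA/d}$. Since $\|Q^\pi\|_\infty\le1$ and $\zeta_\infty(Q^\pi)\le h$, the matrix $Q^\pi$ is regular for $C_0$ large. Moreover,
\[
\zeta_\svd(Q^\pi)=\|M-\hat\sigma uw^\top\|_\infty\le h(1+C_1\varrho).
\]
Choose $h=\zeta/\big(1+C_1(\sqrt d\,H\zeta+1/A)\big)$. Then $\zeta_\svd(Q^\pi)\le\zeta$ for every $\pi$, and $\cE_\svd(Bn)\ge2Hh$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:matrix}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:lowersvd}. For the upper bounds, run \vpi\ with $K=\lfloor\sqrt B\rfloor$, $\varepsilon=H\zeta B^{-1/8}$ and $\delta=1/4$. The hypotheses give $2d\le K\le n$ and $\varepsilon\le1$. Since $B\le n$, the number of samples is at most a constant times
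\[
B^{3/4}n\cdot\nu^2(d+\nu)^2H^4\zeta^{-2}\log^4(n\nu/\zeta).
\]
For $C_0$ large, the lower bound on $B$ makes this number at most $Bn$. By Theorem~\ref{thm:vpi},
\[
\cE_\svd(Bn)\le(2+B^{-1/8})H\zeta,\qquad\cE_\infty(Bn)\le(18\Gamma_K+1)H\zeta .
\]
As $\log K\asymp\log B$, we have $1\le\Gamma_K\lesssim\lambda_+(B)\lambda_+(n)$.

For the three regimes, note that $\lambda_-(t)\ge\sqrt d/q$ when $t\le d^q$, and $\lambda_+(t)\lesssim1$ when $t\ge e^d$. The bounds $\lambda_-\ge1$ and $\lambda_+\le\sqrt d$ always hold, and $B\le n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
For the upper bound in (i), apply Theorem~\ref{thm:tlc} with $\eta=0$, $\delta=1/4$ and $K=\lfloor B/4\rfloor$. Then $K\ge2d$ and $2m+3K\le B$.

For the lower bounds, take $\gamma=0$ in Appendix~\ref{app:lower}. Then $Q^\pi=r$, and a sample is an exact entry. An estimate with entry-wise error less than $h/2$ gives a greedy policy with loss less than $h$. This proves (i).

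For (ii), choose $m_1=m_2=32kB$, so that $N=1024kB^2$. A row meets at most $m_2/k$ of the sets $\Omega_\theta$, and a column at most $m_1$. Lemma~\ref{lem:needle} therefore applies with
\[
t+g\le32B^2+32kB^2+32kB\le N/2 .
\]
The error is at least $h/2=\zeta/(2\mu(32kB)^2)\gtrsim\lambda_-(B)^2\zeta$.
\end{proof}

\section{Results from the Literature}\label{app:facts}

\begin{fact}[Matrix Chernoff {\cite[Theorem 5.1.1]{tropp}}]\label{fact:chernoff}
Let $X_1,\dots,X_m$ be independent positive semidefinite $d\times d$ matrices with $\EE X_i=I_d$ and $\|X_i\|_\op\le b$. Then $\PP\big(\sigma_d(\sum_iX_i)\le m/2\big)\le d\,e^{-m/(8b)}$.
\end{fact}

\begin{fact}[Matrix Bernstein {\cite[Corollary 6.2.1]{tropp}}]\label{fact:bernstein}
Let $X$ be a random $n_1\times n_2$ matrix with $\|X\|_\op\le b$ and $\|\EE XX^\top\|_\op\vee\|\EE X^\top X\|_\op\le v$. The average $\bar X$ of $N$ independent copies satisfies
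\[
\PP\big(\|\bar X-\EE X\|_\op\ge t\big)\le(n_1+n_2)\exp\Big(-\frac{Nt^2/2}{v+2bt/3}\Big).
\]
\end{fact}

\begin{fact}[Wedin's theorem; a special case of {\cite[Theorem 2.9]{ccfm}}]\label{fact:wedin}
Let $j\ge1$ and $\sigma_j(X)>0$. Suppose that $\sigma_{j+1}(X)$ and $\|\wt X-X\|_\op$ are both at most $\sigma_j(X)/20$. Then the orthogonal projectors onto the leading $j$ left singular vectors of $X$ and of $\wt X$ differ by at most $2\|\wt X-X\|_\op/\sigma_j(X)$ in operator norm. The same holds for the right singular vectors.
\end{fact}

\begin{fact}[Weil's bound {\cite[Theorem 5.38]{ln}}]\label{fact:weil}
Let $\psi$ be a non-trivial additive character of $\mathbb F_k$, and let $f\in\mathbb F_k[t]$ have degree $j\ge1$ coprime to $k$. Then $\big|\sum_{t\in\mathbb F_k}\psi(f(t))\big|\le(j-1)\sqrt k$.
\end{fact}

\end{document}
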